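\documentclass[aps,prx,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{Exact Neural-Network and String-Bond States\\ for Gapped Non-Abelian Chiral Spin Liquid Bilayers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Restricted Boltzmann Machines describe lattice Laughlin states exactly, because these states are products of two-body factors. Non-Abelian chiral states typically involve Pfaffians instead, and it has been asked whether they admit a similar description. We show that some of them do. For every odd $\nu$ we construct a Kitaev-type spin Hamiltonian on a honeycomb torus with exponentially decaying interactions, Chern number $\pm\nu$, three ground states and a gap of at least one for every even linear size $L\geq4$. In Kitaev's classification, $\nu=1$ is the Ising phase and $\nu=3$ the bosonic Moore-Read phase. We then take two decoupled layers of the same chirality, with $N$ sites each, and write them in the on-site Bell basis. Six of the nine ground states are exactly Restricted Boltzmann Machines, with finite parameters and at most $\nu N(N-1)/2+O(N)$ hidden units. The other three are exactly String-Bond States with $O(N^2)$ strings of non-commuting $2\times2$ matrices, while an exact Restricted Boltzmann Machine for them needs $e^{\Omega(N)}$ hidden units. Non-Abelian statistics, chirality and a spectral gap are therefore compatible with an exact network of polynomial size that has a single hidden layer.
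\end{abstract}

\maketitle

\section{Introduction}

Much of what is known about a class of variational wave functions comes from the states that it contains exactly. Such examples show which phases of matter are within reach of the Ansatz, independently of how well it can be optimized. They are especially useful for Neural-Network Quantum States~\cite{Carleo}, whose expressive power is not governed by entanglement alone.

The best understood of these states are Restricted Boltzmann Machines (RBM). They contain the toric code~\cite{Deng}, graph states~\cite{GaoDuan} and some twisted quantum doubles with non-Abelian anyons~\cite{Lu}. None of these examples is chiral. Chiral phases are of particular interest because they are difficult for local Tensor Networks. Chiral Gaussian Projected Entangled Pair States of finite bond dimension are critical~\cite{Wahl,Dubail}, although approximations with a growing bond dimension have been developed~\cite{CiracTrivedi}.

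Glasser, Pancotti, August, Rodriguez and Cirac~\cite{Glasser} showed that RBM are String-Bond States (SBS)~\cite{SBS} with diagonal $2\times2$ matrices, and proposed to extend them to non-commuting matrices. They also wrote the lattice Laughlin state on $N$ sites as a RBM with $N(N-1)/2$ hidden units (see also Refs.~\cite{Clark,Kaubruegger}). That state is Abelian. The exact parent Hamiltonian used for it couples all triples of spins, and no gap is proved for it there. Ref.~\cite{Glasser} asks whether similar results can be obtained for non-Abelian chiral spin liquids. The difficulty is that the standard examples~\cite{MooreRead,Kitaev} are built from Pfaffians, which do not split into pair factors. Related work includes a fermionic Boltzmann Machine for a chiral $p$-wave superconductor~\cite{HuangMoore}, RBM studies of the honeycomb model~\cite{Noormandipour} and variational extensions of SBS for chiral spin liquids~\cite{ShenWang}. We are not aware of an exact RBM of polynomial size for a non-Abelian chiral spin liquid, other than by stacking a Laughlin state with a non-chiral one.

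In this work we construct such RBM, together with quasi-local Hamiltonians whose gap we prove. The states consist of two decoupled layers of a Kitaev spin liquid with odd Chern number, written in the Bell basis of each pair of corresponding sites. The layers have the same chirality, so their chiral central charges add. When they are in different topological sectors of the torus, the two Pfaffian states combine into a product of pair factors. Each factor depends on one $\ZZ_2$ Wilson line, and one hidden unit computes it.

We then treat the ground states with both layers in the same sector. They are exact SBS of bond dimension two, but they have no exact RBM of subexponential size. The non-commuting extension of Ref.~\cite{Glasser} is thus exponentially more compact than a RBM on a gapped chiral ground state. This bound concerns exact representations. In contrast with the bounds of Refs.~\cite{Martens,GaoDuan}, it requires neither a restriction on the weights nor a complexity assumption.

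Several ingredients are known. We use Kitaev's Majorana representation~\cite{Kitaev} with several flavors~\cite{YaoLee,Chulliparambil}. Our band is a Landau level sampled on a lattice, as in Refs.~\cite{Kapit,Tu}. The idea of doubling comes from the bosonization of two Ising models~\cite{DiFrancesco}, and our product formula is a relative of the elliptic Pfaffian identity behind Ising form factors~\cite{Iorgov}. What is new is that these structures hold exactly for a gapped two-dimensional spin system and survive the gauge projection in the form of a RBM.

Section~\ref{sec:rbm} recalls the two classes of states. Section~\ref{sec:model} introduces the Hamiltonian and establishes its gap. Section~\ref{sec:exact} derives the exact representations. The longer computations are in the appendices.

\section{Restricted Boltzmann Machines and String-Bond States}
\label{sec:rbm}

\subsection{The two classes of states}

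A RBM with visible units $s_j=\pm1$ and $M$ hidden units is the wave function
\begin{equation}
\psi(\mathbf s)=e^{\sum_j a_js_j}\prod_{i=1}^M\cosh\Big(b_i+\sum_j w_{ij}s_j\Big),
\end{equation}
with complex parameters. A SBS with $M$ strings and bond dimension $D$ is
\begin{equation}
\psi(\mathbf s)=\prod_{i=1}^M\Tr\Big(\prod_{j\in i}A_{i,j}^{s_j}\Big).
\end{equation}
Here each string $i$ is an ordered subset of the sites, the matrices are $D\times D$, and $s_j$ may take any finite number of values. The SBS is called diagonal if all its matrices are. A RBM is a diagonal SBS with $D=2$ and one string per hidden unit~\cite{Glasser}. We call a representation \emph{exact} if it has finite parameters and agrees with the state on every configuration, up to one nonzero constant.

\subsection{Functions of a parity are RBM}

Write $s_j=(-1)^{x_j}$. A \emph{parity} is an affine function $\ell(\mathbf x)=\ell_0+\sum_{j\in I}x_j$ modulo $2$. The following observation is familiar from stabilizer states~\cite{Deng,Lu}.

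\begin{lemma}\label{lem:parity}
A function of one parity which is not identically zero is an exact RBM with at most one hidden unit, whose weights are $0$ or $i\pi/4$. A nowhere vanishing function of $r$ parities needs at most $2^r-1$ such units.
\end{lemma}

\begin{proof}
A function of one parity has the form $A+B\prod_{j\in I}s_j$. Put $\theta=\frac{i\pi}{4}\sum_{j\in I}s_j$, so that $\prod_{j\in I}s_j=(-i)^{|I|}e^{2\theta}$. If $AB=0$, visible biases suffice. Otherwise the function is proportional to $e^{\theta}\cosh(b+\theta)$ with $e^{2b}=(-i)^{|I|}B/A$. For the second claim, expand a logarithm of the function in the characters of $\ZZ_2^r$.
\end{proof}

In particular, one hidden unit imposes a constraint $\ell(\mathbf x)=0$.

\section{A gapped non-Abelian chiral spin liquid}
\label{sec:model}

\subsection{A Landau level as a Majorana band}

We label the sites of the honeycomb lattice by $j=(x,y,\sigma)$, with a cell $(x,y)\in\ZZ^2$ and a sublattice $\sigma=\pm$. The site $(x,y,+)$ is joined to $(x,y,-)$, $(x+1,y,-)$ and $(x,y+1,-)$. Each site is given the complex coordinate
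\begin{equation}
z_j=x+\sigma/4+iy .
\end{equation}
Consider the function
\begin{equation}
\zeta(p,q)=\sum_{m\in\ZZ}e^{2\pi ipm-\pi(m+q)^2}.
\end{equation}
It is $e^{-\pi q^2}$ times a Jacobi theta function of $p+iq$, and it vanishes only for $p\equiv q\equiv\frac12$ modulo $1$. It satisfies
\begin{equation}\label{eq:zeta}
\zeta(p+1,q)=\zeta(-p,-q)=\zeta(p,q),\qquad \zeta(p,q+1)=e^{-2\pi ip}\zeta(p,q).
\end{equation}
For a momentum $k=(p,q)$ we define the Bloch vector
\begin{equation}
v(k)=\big(v_+(k),v_-(k)\big)=\big(\zeta(p,q-\tfrac14),\ i\zeta(p,q+\tfrac14)\big).
\end{equation}
Its two components never vanish together, so the orthogonal projector onto $v(k)$ is periodic and real analytic in $k$. The matrix elements $P_{lj}$ of this projector in real space therefore decay exponentially with the distance. The transition function $e^{-2\pi ip}$ in Eq.~\eqref{eq:zeta} winds once, so the band has Chern number $\pm1$, depending on the orientation. Eq.~\eqref{eq:zeta} also gives
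\begin{equation}\label{eq:isotropic}
v(k)^{\top}v(-k)=0 .
\end{equation}

From now on we work on a torus with cells $0\le x,y<L$, where $L\geq4$ is even. It has $N=2L^2$ sites. A boundary condition $\beta\in\{0,\frac12\}^2$ selects the $L^2$ momenta $k\in(\ZZ^2+\beta)/L$ modulo $\ZZ^2$. Let $V_\beta\subset\CC^N$ be the span of the corresponding waves $e^{2\pi i(px+qy)}v_\sigma(k)$. It has dimension $N/2$, and Eq.~\eqref{eq:isotropic} shows that $\sum_jf_jf'_j=0$ for all $f,f'\in V_\beta$. Given one Majorana operator $\gamma_j$ per site, the operators
\begin{equation}
\gamma(f)=\sum_jf_j\gamma_j,\qquad f\in V_\beta,
\end{equation}
thus form a complete set of annihilation operators. We call the state that they annihilate the vacuum of $V_\beta$.

\subsection{The spin Hamiltonian}

Fix an odd $\nu\geq1$. Constants in $O(\cdot)$ may depend on $\nu$. Each site carries $\nu$ matter Majorana operators $\gamma_j^\alpha$, and one Majorana operator $\eta_{je}$ for each of its three bonds $e$. Let $\cD_j$ be the fermion parity of these $\nu+3$ operators, with the same convention on every site. The spin space of the site is the subspace $\cD_j=1$. It consists of $(\nu+1)/2$ spins $1/2$, on which the even Majorana monomials act as the Pauli strings. For $\nu=1$ this is Kitaev's representation of one spin~\cite{Kitaev}.

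For a bond $e=(j,l)$ with $j$ on the sublattice $+$, let $u_e=i\eta_{je}\eta_{le}$. Let $W_h$ be the product of the $u_e$ around a hexagon $h$. On the infinite lattice, choose a shortest path between any two sites in a translation invariant way. Let $U_{jl}$ be the product of the $u_e$ along the image of this path on the torus. We define
\begin{equation}\label{eq:H}
H=\sum_h\frac{1-W_h}{2}+\frac12\sum_{j}\sum_{\alpha=1}^{\nu}\xi_j^{\alpha\dagger}\xi_j^\alpha,
\qquad
\xi_j^\alpha=\sum_lP_{lj}U_{jl}\gamma_l^\alpha .
\end{equation}
Here $j$ runs over the torus, while $l$ runs over the infinite lattice and $\gamma_l^\alpha$ is extended periodically.

Every monomial in $H$ is even on each site, so $H$ acts on the spin space. The second term is a sum of Pauli strings supported on pairs of paths starting at $j$. Their coefficients are independent of $L$ and decay exponentially with the lengths of the paths. Hence $H$ is a translation invariant, quasi-local spin Hamiltonian.

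\begin{theorem}\label{thm:gap}
For odd $\nu$ and even $L\geq4$, the spin Hamiltonian $H$ has a three-dimensional ground space of energy zero. It is spanned by one state $\Psi_\beta$ for each boundary condition $\beta\neq(0,0)$. All other eigenvalues are at least $1$.
\end{theorem}

\begin{proof}
We first work in the full Fock space, where the $u_e$ commute with $H$ and with each other. All terms in Eq.~\eqref{eq:H} are positive semidefinite, so a sector with some $W_h=-1$ has energy at least $1$.

The operator $\cD_j$ commutes with $H$ and flips the three $u_e$ at $j$. By such flips, any configuration with all $W_h=1$ can be brought to exactly one of four configurations $u^\beta$. In $u^\beta$, the $L$ bonds crossing the boundary in direction $d=1,2$ have $u_e=e^{2\pi i\beta_d}$, and all other bonds have $u_e=1$. In this sector the sum over $l$ turns $P$ into the projector onto $V_\beta$. For an orthonormal basis $f^k$ of $V_\beta$ we obtain
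\begin{equation}
H=\sum_{\alpha,k}d_k^{\alpha\dagger}d_k^\alpha,\qquad d_k^\alpha=\gamma^\alpha(f^k)/\sqrt2 ,
\end{equation}
where the $d_k^\alpha$ are canonical fermions. The sector thus has integer spectrum and a unique state $\Omega_\beta$ of energy zero.

It follows that the spin ground space is spanned by
\begin{equation}
\Psi_\beta=\prod_j\frac{1+\cD_j}{2}\,\Omega_\beta .
\end{equation}
A product of $\cD_j$ over a nonempty proper subset of the sites changes $u$. Hence $\Psi_\beta\neq0$ if and only if $\prod_j\cD_j=1$ on $\Omega_\beta$. Appendix~\ref{app:parity} shows that this happens precisely for $\beta\neq(0,0)$. The three states are distinguished by the products of the $u_e$ around the two cycles of the torus.
\end{proof}

The model consists of gapped free Majorana fermions of total Chern number $\pm\nu$, coupled to a static $\ZZ_2$ gauge field. Kitaev~\cite{Kitaev} showed that such a system has chiral central charge $\pm\nu/2$, and that for odd $\nu$ its vortices are non-Abelian anyons of quantum dimension $\sqrt2$. Up to orientation, $\nu=1$ gives the Ising theory and $\nu=3$ the $SU(2)_2$ theory of the bosonic Moore-Read state. We rely on this classification to identify the phase. None of our proofs uses it.

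\section{Exact representation of two layers}
\label{sec:exact}

We now take two identical layers and mark the second with a prime. The Hamiltonian $H+H'$ has a gap of at least $1$ and the nine ground states $\Psi_\beta\otimes\Psi_{\beta'}$. Its chiral central charge is $\pm\nu$. Its Abelian anyons are generated by the two fermions and braid trivially with each other. The phase therefore has no Abelian factor, and is not a stack of a Laughlin state with a non-chiral state.

We use the \emph{Bell basis}: for each spin $\tau$ of the first layer and its partner $\tau'$, the two visible units are the eigenvalues of $\tau^x\tau'^x$ and $\tau^z\tau'^z$. This is an on-site basis of the bilayer, with $\nu+1$ visible units per site.

\subsection{Two Majorana vacua form a Jastrow wave function}

Consider first one flavor, before the projection onto the spin space. Let $\Phi_{\beta\beta'}$ be the joint vacuum of $V_\beta$ in the first layer and $V_{\beta'}$ in the second. We combine the layers into fermions $c_j=(\gamma_j+i\gamma'_j)/2$. We write $\Phi_{\beta\beta'}(S)$ for the amplitude of the state in which the set $S$ of sites is occupied, with the creation operators in increasing order. We will need the odd theta function
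\begin{equation}
\vartheta(z)=\sum_{m\in\ZZ}(-1)^me^{-\pi(m+1/2)^2+2\pi(m+1/2)z}.
\end{equation}
Its zeros are simple and form the lattice $\ZZ+i\ZZ$. It obeys
\begin{equation}\label{eq:theta}
\vartheta(z+i)=-\vartheta(z),\qquad\vartheta(z+1)=-e^{\pi+2\pi z}\vartheta(z).
\end{equation}

\begin{lemma}\label{lem:product}
(a) If $\beta\neq\beta'$, there are $\epsilon\in\{0,1\}$, nonzero numbers $g_j$ and an odd elliptic function $t$, finite and nonzero at all differences of distinct sites of the torus, such that
\begin{equation}\label{eq:twisted}
\Phi_{\beta\beta'}(S)\propto\delta_{|S|\equiv\epsilon\ (\mathrm{mod}\ 2)}\prod_{j\in S}g_j\prod_{\substack{j,l\in S\\ j<l}}t(z_j-z_l).
\end{equation}
(b) If $\beta=\beta'$, there are nonzero numbers $g_j$ such that, with $Z=\sum_{j\in S}z_j$,
\begin{equation}\label{eq:untwisted}
\Phi_{\beta\beta}(S)\propto\delta_{|S|,N/2}\ \vartheta\Big(\frac ZL+\beta_2+i\beta_1\Big)\prod_{j\in S}g_j\prod_{\substack{j,l\in S\\ j<l}}\vartheta\Big(\frac{z_j-z_l}{L}\Big).
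\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:product}. Part (b) is the filled Landau level on a torus~\cite{HaldaneRezayi}. It contains two global factors, which depend on the particle number and on the center of mass. In part (a), a particle carried around some cycle of the torus returns as a hole. The center-of-mass factor is then absent, and only the parity of the particle number is fixed. This is what makes an exact RBM possible.

\subsection{The gauge projection in the Bell basis}

The projection onto the spin space is a sum of $2^N$ terms. We now show that at most two of them contribute to any amplitude in the Bell basis.

We pair every Majorana operator, including the $\eta_{je}$, with its partner in the second layer. Site $j$ then has $\nu+3$ occupation numbers $\mathbf n_j=(n_j^\alpha,n_{je})$. We order the modes site by site, so that even on-site operators carry no Jordan-Wigner strings. The condition $\cD_j\cD'_j=1$ fixes the parity of the sum of the bits of $\mathbf n_j$. We call this the \emph{site condition}. The operator $\cD_j$ flips all bits of $\mathbf n_j$, up to a phase. A basis of the spin space of the site is therefore
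\begin{equation}\label{eq:basis}
\tfrac{1}{\sqrt2}(1+\cD_j)|\bar{\mathbf n}_j\rangle ,
\end{equation}
where $\bar{\mathbf n}_j$ satisfies the site condition and has first bit $0$.

This is the Bell basis, up to on-site phases. Indeed, $\tau^x\tau'^x$ and $\tau^z\tau'^z$ are products of an even Majorana monomial with its primed copy. Up to a sign, such a product is the fermion parity of an even number of the modes, so it is diagonal in the basis~\eqref{eq:basis}. The $\nu+1$ visible bits of the site are thus affine functions of the $\nu+1$ free bits of $\bar{\mathbf n}_j$. They determine the state, so this affine map is invertible. Every bit of $\bar{\mathbf n}$ is consequently a parity of the visible bits $\mathbf x$.

Let $\Omega$ be the Fock state which equals $\Omega_\beta$ in the first layer and $\Omega_{\beta'}$ in the second. It is a graded product of $\nu$ copies of $\Phi_{\beta\beta'}$ and one two-mode state $\phi_e$ per bond $e=(j,l)$. Hence
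\begin{equation}\label{eq:Omega}
\Omega(\mathbf n)=(-1)^{q(\mathbf n)}\prod_e\phi_e(n_{je},n_{le})\prod_{\alpha=1}^\nu\Phi_{\beta\beta'}(S^\alpha),\qquad S^\alpha=\{j:n_j^\alpha=1\},
\end{equation}
where the quadratic form $q$ over $\ZZ_2$ accounts for reordering the modes. Since $u_eu'_e=-(-1)^{n_{je}+n_{le}}$, the state $\phi_e$ is supported on the two solutions of a \emph{bond condition}
\begin{equation}\label{eq:bond}
n_{je}+n_{le}\equiv\kappa_e\pmod 2,
\end{equation}
with a constant $\kappa_e$. Both of its amplitudes are nonzero, because $u_e$ exchanges the two solutions.

The amplitude of $\Psi_\beta\otimes\Psi_{\beta'}$ on the basis state labelled by $\bar{\mathbf n}$ is proportional to
\begin{equation}
\sum_{\mathbf r\in\{0,1\}^N}\langle\bar{\mathbf n}|\prod_j\cD_j^{r_j}|\Omega\rangle .
\end{equation}
Since $\prod_j\cD_j\,\Omega=\Omega$, the terms $\mathbf r$ and $1-\mathbf r$ are equal. Choose a path along bonds which visits every site once. For example, start on the sublattice $-$, go around one row, step to the next row and repeat. We may fix $r_j=0$ on its first site. A nonzero term must satisfy Eq.~\eqref{eq:bond}, so consecutive sites $j,l$ of the path obey
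\begin{equation}\label{eq:transport}
r_l\equiv r_j+\bar n_{je}+\bar n_{le}+\kappa_e\pmod2 .
\end{equation}
This determines every $r_j$ as a parity of $\mathbf x$. Let $\mathbf n(\mathbf x)$ be obtained by adding $r_j$ to all bits of $\bar{\mathbf n}_j$. For every $\mathbf x$ we then have
\begin{equation}\label{eq:amplitude}
\langle\mathbf x|\Psi_\beta\otimes\Psi_{\beta'}\rangle\propto\Omega\big(\mathbf n(\mathbf x)\big)\prod_j\omega_j(\bar{\mathbf n}_j,r_j),
\end{equation}
where the $\omega_j$ are phases and every bit of $\mathbf n(\mathbf x)$ is a parity of $\mathbf x$.

\subsection{Six ground states are exact RBM}

\begin{theorem}\label{thm:rbm}
Let $\nu$ be odd, let $L\geq4$ be even, and let $\beta\neq\beta'$ both differ from $(0,0)$. In the Bell basis, the ground state $\Psi_\beta\otimes\Psi_{\beta'}$ is an exact RBM with
\begin{equation}
M\leq\nu\frac{N(N-1)}{2}+O(N)
\end{equation}
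hidden units. All its weights $w_{ij}$ are $0$ or $i\pi/4$.
\end{theorem}

\begin{proof}
We insert Eqs.~\eqref{eq:twisted} and~\eqref{eq:Omega} into Eq.~\eqref{eq:amplitude} and apply Lemma~\ref{lem:parity} to each factor.

Choose square roots $J_{jl}$ of $t(z_j-z_l)$. A pair factor of flavor $\alpha$ is
\begin{equation}
t(z_j-z_l)^{n_j^\alpha n_l^\alpha}=J_{jl}^{\,n_j^\alpha}\,J_{jl}^{\,n_l^\alpha}\,J_{jl}^{-(n_j^\alpha\oplus n_l^\alpha)} .
\end{equation}
The last factor depends on one parity. These factors take at most $\nu N(N-1)/2$ hidden units in total. The first two factors are collected with the $g_j$, which takes one unit for each $n_j^\alpha$.

The parity constraint of each flavor takes one unit. Each $\phi_e$ is a constraint times a nonvanishing function of $n_{je}$, and takes two. Each $\omega_j$ is a nonvanishing function of $\nu+2$ parities, and takes $O(1)$. Finally, write $q(\mathbf n)=\sum_\mu n_\mu\ell_\mu(\mathbf n)$, where $\mu$ runs over the $(\nu+3)N$ modes and $\ell_\mu$ is linear. Each sign $(-1)^{n_\mu\ell_\mu}$ is a function of two parities and takes three units.
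\end{proof}

By Eq.~\eqref{eq:transport}, the hidden unit of the pair $j,l$ is connected only to the sites on the path between $j$ and $l$. It measures a Wilson line, and its bias encodes the number $t(z_j-z_l)$.

Since the two layers are in a product state, the reduced state of this RBM on the first layer is the pure state $\Psi_\beta$. Local operators of one layer remain local in the Bell basis. Every expectation value of a single Ising or $SU(2)_2$ layer is therefore an expectation value in the RBM, to which the usual Monte Carlo estimators apply.

\subsection{The other three ground states separate SBS from RBM}

For $\beta=\beta'$ we also have to represent the two global factors of Eq.~\eqref{eq:untwisted}. They depend on sums of many parities, so Lemma~\ref{lem:parity} is of no help. A string of non-commuting matrices can however carry out the recursion~\eqref{eq:transport} while it accumulates the sum.

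\begin{theorem}\label{thm:sbs}
Let $\nu$ be odd, let $L\geq4$ be even and let $\beta\neq(0,0)$. Consider $\Psi_\beta\otimes\Psi_\beta$ in the Bell basis.

(a) It is an exact SBS with bond dimension $2$ and $O(N^2)$ strings.

(b) There is a constant $c>0$ such that, for large $L$, every exact diagonal SBS for it with $M$ strings and bond dimension $D$ satisfies
\begin{equation}
(D+2)\ln(8M)\geq cN .
\end{equation}
In particular, an exact RBM with arbitrary complex parameters needs $e^{\Omega(N)}$ hidden units.
\end{theorem}

\begin{proof}[Proof of (a)]
All factors except the two global ones of each flavor are treated as in Theorem~\ref{thm:rbm}. They give $O(N^2)$ diagonal strings.

The constraint $\delta_{|S|,N/2}$ is proportional to $\prod_m(2^{|S|}-2^m)$, where $m$ runs over $\{0,\dots,N\}\setminus\{N/2\}$. By Eq.~\eqref{eq:theta}, the center-of-mass factor depends on $S$ only through $e^{\pi Z/L}$. This number takes $O(NL^2)=O(N^2)$ values, since $4\,\mathrm{Re}\,Z$ is an integer of size $O(NL)$ and the integer $\mathrm{Im}\,Z$ matters only modulo $2L$. We interpolate the factor by a polynomial in $e^{\pi Z/L}$ and split this polynomial into linear factors.

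Both global factors are now products of $O(N^2)$ terms of the form
\begin{equation}
e^{2\sum_jh_jn_j^\alpha}-C=e^{\sum_jh_jn_j^\alpha}\sum_{r=0,1}C_r\prod_je^{h_j(n_j^\alpha\oplus r)},
\end{equation}
with $C_0=1$ and $C_1=-Ce^{-\sum_jh_j}$. The prefactor is absorbed in the one-body terms. The sum over $r$ is a string along the path of Eq.~\eqref{eq:transport}, whose virtual index on the bond $e$ leaving $j$ is $n_{je}\oplus r$. At the next site $l$, this index and $\bar{\mathbf n}_l$ determine $r_l\oplus r$. They therefore determine both the weight $e^{h_l(n_l^\alpha\oplus r)}$ and the outgoing index. This defines $2\times2$ matrices which are diagonal or antidiagonal, depending on the visible units of the site. The coefficients $C_r$ and the sum over $r$ go into the tensors at the two ends.
\end{proof}

Part (b) is proved in Appendix~\ref{app:lower}. The constraint on the particle number, written in the visible units, contains a condition on the size of the intersection of two sets. A diagonal string of fixed bond dimension can account for only an exponentially small fraction of the resulting zeros.

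\section{Conclusion}

We have constructed non-Abelian chiral spin liquids which are exact Restricted Boltzmann Machines and exact ground states of uniformly gapped, quasi-local Hamiltonians. The number of hidden units is quadratic in the system size, as in the construction of Ref.~\cite{Glasser} for the Laughlin state. The result covers two layers of each non-Abelian phase in Kitaev's classification. All nine basis states of the ground space are String-Bond States of bond dimension two with $O(N^2)$ strings. For three of them, restricting the matrices to be diagonal raises the number of strings to an exponential.

Three questions remain open. The first is whether a single layer, whose chiral central charge is a half-integer, has such a representation without a second layer. The second is whether the exponentially decaying interactions can be replaced by interactions of finite range. The third is whether the separation of Theorem~\ref{thm:sbs} persists for approximate representations, which is the form in which Ref.~\cite{Glasser} asks about the relative power of the two classes.

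\appendix

\section{Fermion parity of the four sectors}
\label{app:parity}

We evaluate $\prod_j\cD_j$ on $\Omega_\beta$. In each cell, pair every Majorana operator on the sublattice $+$ with the operator of the same flavor, or the same bond direction, on the sublattice $-$. The product of the two $\cD_j$ of the cell is the product of these $\nu+3$ Hermitian bilinears, up to a sign that is the same in all cells. This sign drops out because $L^2$ is even.

Fix one of the three bond directions. The product of its bilinears over all cells equals the product of the $u_e$ in that direction, times the sign of a translation viewed as a permutation of the cells. The translation is either trivial or consists of $L$ cycles of length $L$, so it is even. Moreover $\prod_eu^\beta_e=1$, since each boundary is crossed by $L$ bonds. Only the $\nu$ matter parities remain. They are equal and $\nu$ is odd. Thus $\prod_j\cD_j$ is the value of $\prod_{x,y}i\gamma_{(x,y,+)}\gamma_{(x,y,-)}$ on the vacuum of $V_\beta$.

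We use the standard fact that the vacua of two annihilator spaces $V,V'$ of dimension $N/2$ have the same parity if and only if $N/2-\dim(V\cap V')$ is even~\cite{Chevalley}. Let $V'$ be spanned by the vectors $(1,i)$ in the individual cells. Its vacuum has parity $+1$, again because $L^2$ is even. The dimension of $V_\beta\cap V'$ is the number of allowed momenta with
\begin{equation}
\zeta(p,q-\tfrac14)=\zeta(p,q+\tfrac14).
\end{equation}
This condition is invariant under $k\to-k$. Modulo $2$ we therefore only have to count momenta with $k\equiv-k$. For $\beta\neq(0,0)$ none of these is allowed, and the parity is $+1$. For $\beta=(0,0)$ all four are allowed. By Eq.~\eqref{eq:zeta} the condition holds at $(0,0)$, $(\frac12,0)$ and $(0,\frac12)$. At $(\frac12,\frac12)$ the two sides are opposite and nonzero. The parity is then $-1$.

\section{Product formulas for two Majorana vacua}
\label{app:product}

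\subsection{The band as a space of entire functions}

Let $\rho_j=e^{-\pi(\mathrm{Re}\,z_j)^2}$ on the sublattice $+$ and $\rho_j=ie^{-\pi(\mathrm{Re}\,z_j)^2}$ on the sublattice $-$. Define
\begin{equation}
F_k(z)=\sum_{m\in\ZZ}e^{2\pi ipm-\pi(m+q)^2+2\pi(m+q)z}.
\end{equation}
Completing the square gives $\rho_jF_k(z_j)=e^{2\pi i(px+qy)}v_\sigma(k)$. Hence $V_\beta$ consists of the vectors $(\rho_jF(z_j))_j$, where $F$ lies in the span $\cF_\beta$ of the $N/2$ allowed functions $F_k$.

Let $\Lambda=L\ZZ+iL\ZZ$. Let $\chi_\beta$ be its character with $\chi_\beta(L)=e^{2\pi i\beta_1}$ and $\chi_\beta(iL)=e^{2\pi i\beta_2}$. Shifting $m$ shows that every $F\in\cF_\beta$ satisfies
\begin{equation}\label{eq:mult}
F(z+\lambda)=\chi_\beta(\lambda)e_\lambda(z)F(z),\qquad e_\lambda(z)=e^{\pi(\mathrm{Re}\,\lambda)^2+2\pi z\,\mathrm{Re}\,\lambda},\qquad\lambda\in\Lambda .
\end{equation}

The function $E(z)=\vartheta(z-\frac14)\vartheta(z+\frac14)$ has simple zeros exactly at the sites of the infinite lattice. It obeys $E(z+\lambda)=e_\lambda(z)^2E(z)$ for $\lambda\in\ZZ+i\ZZ$, and $E'(\pm\frac14)=\pm\vartheta'(0)\vartheta(\frac12)$. It follows that
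\begin{equation}\label{eq:rho}
\rho_j^2E'(z_j)\ \text{ is a nonzero constant, independent of } j .
\end{equation}

Finally, $\gamma_j=c_j+c_j^\dagger$ and $\gamma'_j=i(c_j^\dagger-c_j)$. Up to normalization, $\Phi_{\beta\beta'}$ is therefore the unique state annihilated by all operators
\begin{equation}\label{eq:ann}
\sum_j\rho_j\big(G(z_j)c_j^\dagger+\tilde G(z_j)c_j\big),\qquad G=F_1+F_2,\quad\tilde G=F_1-F_2,
\end{equation}
with $F_1\in\cF_\beta$ and $F_2\in\cF_{\beta'}$.

\subsection{Different boundary conditions}

Let $\Lambda'\subset\Lambda$ be the sublattice of index two on which $\chi_\beta=\chi_{\beta'}$, and fix $\lambda_0\in\Lambda\setminus\Lambda'$. The functions $G$ form the space $\cF_\beta\oplus\cF_{\beta'}$ of dimension $N$. They obey Eq.~\eqref{eq:mult} for $\lambda\in\Lambda'$. By the argument principle, a nonzero $G$ has exactly $2L^2=N$ zeros modulo $\Lambda'$. We also have
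\begin{equation}
G(z+\lambda_0)=e(z)\tilde G(z),\qquad e(z)=\chi_\beta(\lambda_0)e_{\lambda_0}(z).
\end{equation}

Let $\wp$ be the Weierstrass function of $\Lambda'$. Since $\lambda_0$ is a half period, $\wp(z)-\wp(\lambda_0)$ has only double zeros and double poles, so it has a meromorphic square root on $\CC$. Let $t$ be a constant divided by this root. Then $t$ is odd, has simple zeros on $\Lambda'$ and simple poles on $\lambda_0+\Lambda'$, and changes at most by a sign under a shift in $\Lambda'$. The product $t(z)t(z+\lambda_0)$ is elliptic and has no poles, so we can choose the constant such that
\begin{equation}\label{eq:t}
t(z+\lambda_0)=1/t(z).
\end{equation}

\emph{An auxiliary function.} The state $\Phi_{\beta\beta'}$ has a definite fermion parity $\epsilon$. Choose a set $T_0$ which differs by one site from a set with nonzero amplitude. Apply the operator~\eqref{eq:ann} to the state and take the component on $T_0$. This gives a nontrivial linear relation between the $N$ functionals
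\begin{equation}
G\mapsto G(z_j)\quad(j\in T_0),\qquad G\mapsto G(z_j+\lambda_0)\quad(j\notin T_0).
\end{equation}
They act on a space of dimension $N$, so some $G_0\neq0$ vanishes at all these points. The points are distinct modulo $\Lambda'$, so they are all the zeros of $G_0$ and each is simple. The function
\begin{equation}
Q(z)=G_0(z)\Big/\prod_{l\in T_0}t(z-z_l)
\end{equation}
is then entire, with simple zeros exactly at the $N$ points $z_j+\lambda_0$ modulo $\Lambda'$. Set
\begin{equation}
\mu_j=\frac{1}{t'(0)Q(z_j)},\qquad\tilde\mu_j=\frac{e(z_j)}{Q'(z_j+\lambda_0)} .
\end{equation}

By Eq.~\eqref{eq:t}, $Q(z)Q(z+\lambda_0)=e(z)G_0(z)\tilde G_0(z)$. The function $G_0\tilde G_0$ has the form $F_1^2-F_2^2$, so its multipliers under $\Lambda$ are $e_\lambda^2$. It has the same zeros as $E$, and is thus a nonzero multiple of $E$. Differentiating at $z_j$ shows that $\mu_j\tilde\mu_jE'(z_j)$ does not depend on $j$. By Eq.~\eqref{eq:rho} there is a constant $C\neq0$ with $\mu_j\tilde\mu_j=C^2\rho_j^2$. We can therefore define $g_j\neq0$ by
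\begin{equation}\label{eq:g}
\mu_j=C\rho_j/g_j,\qquad\tilde\mu_j=C\rho_jg_j .
\end{equation}

\emph{The residue identity.} Let $T$ be any set with $|T|\equiv|T_0|$ modulo $2$. For any $G$, the function
\begin{equation}
\frac{G(z)}{Q(z)\prod_{l\in T}t(z-z_l)}
\end{equation}
is $G/G_0$ times an even number of factors $t^{\pm1}$, so it is periodic under $\Lambda'$. Its poles are at most simple. They lie at $z_j$ for $j\in T$ and at $z_j+\lambda_0$ for $j\notin T$. Its residues sum to zero, which by Eqs.~\eqref{eq:t} and~\eqref{eq:g} reads
\begin{equation}\label{eq:res}
\sum_{j\in T}\frac{\rho_jG(z_j)}{g_j\prod_{l\in T\setminus j}t(z_j-z_l)}
+\sum_{j\notin T}\rho_j\tilde G(z_j)\,g_j\prod_{l\in T}t(z_j-z_l)=0 .
\end{equation}

Let $J(S)$ be the right-hand side of Eq.~\eqref{eq:twisted} without the parity constraint, and let $\varsigma_j=(-1)^{|\{l\in T:\,l<j\}|}$. Since $t$ is odd,
\begin{align}
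\varsigma_jJ(T\cup j)&=J(T)\,g_j\prod_{l\in T}t(z_j-z_l)&&(j\notin T),\\
\varsigma_jJ(T\setminus j)&=J(T)\Big/\Big(g_j\prod_{l\in T\setminus j}t(z_j-z_l)\Big)&&(j\in T).
\end{align}
The $\varsigma_j$ are the fermionic signs produced by $c_j$ and $c_j^\dagger$. Applying the operator~\eqref{eq:ann} to the state defined by Eq.~\eqref{eq:twisted} thus gives a vector whose component on $T$ is $J(T)$ times the left-hand side of Eq.~\eqref{eq:res}. Its components of the other parity vanish trivially. The state is annihilated by all operators~\eqref{eq:ann}, which proves Lemma~\ref{lem:product}(a).

\subsection{Equal boundary conditions}

For $\beta=\beta'$, the functions $G$ and $\tilde G$ range independently over $\cF_\beta$. The Slater determinant of $V_\beta$ is annihilated by both parts of Eq.~\eqref{eq:ann}, in the second case because $\sum_jf_jf'_j=0$ on $V_\beta$. Hence
\begin{equation}
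\Phi_{\beta\beta}(S)\propto\delta_{|S|,N/2}\prod_{j\in S}\rho_j\ \det\big[F_k(z_j)\big]_{k,\,j\in S}.
\end{equation}
Regard the $L^2$ coordinates as free variables $z_1,z_2,\dots$, and divide the determinant by $\prod_{j<l}\vartheta((z_j-z_l)/L)$. The quotient $R$ is entire and symmetric. By Eqs.~\eqref{eq:theta} and~\eqref{eq:mult}, and since $L^2$ is even, $R$ is multiplied by $-e^{2\pi i\beta_2}$ under $z_1\to z_1+iL$. It is multiplied by $-e^{2\pi i\beta_1}e^{\pi+2\pi Z/L}$ under $z_1\to z_1+L$. The function
\begin{equation}
e^{-2\pi\beta_2Z/L}\,\vartheta(Z/L+\beta_2+i\beta_1)
\end{equation}
has the same multipliers. The ratio of $R$ to it is elliptic in $z_1$ with at most one simple pole, so it does not depend on $z_1$. By symmetry it is constant. Setting $g_j=\rho_je^{-2\pi\beta_2z_j/L}$ gives Lemma~\ref{lem:product}(b).

\section{Lower bound for diagonal String-Bond States}
\label{app:lower}

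\subsection{A family of configurations}

Call $\mathbf n$ \emph{admissible} if it satisfies all site and bond conditions. An admissible $\mathbf n$ determines a Bell configuration, whose label at $j$ is $\mathbf n_j$ up to flipping all its bits. By Eqs.~\eqref{eq:Omega} and~\eqref{eq:amplitude}, and since $\prod_j\cD_j\,\Omega=\Omega$, the amplitude of this configuration is nonzero if and only if $\Phi_{\beta\beta}(S^\alpha)\neq0$ for all $\alpha$.

Because the lattice is connected, the only obstruction to completing given matter bits to an admissible $\mathbf n$ is their total parity. The allowed parity is even, since the state is nonzero and every flavor has $L^2$ particles on its support.

A \emph{star} consists of the two sites of a cell, called inner, and their four other neighbors, called outer. Two outer sites lie on each sublattice. The following two moves on a star commute and preserve admissibility.
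\begin{itemize}
\item Move I flips all matter bits of the inner sites, both bits of each of the five bonds touching them, and the bit of flavor $1$ on each outer site. All bits of an inner site are flipped, so only the labels of the outer sites change.
\item Move II flips both bits of the central bond and the bit of flavor $1$ on both inner sites. Only the labels of the inner sites change.
\end{itemize}

Let $K=\lfloor L^2/40\rfloor$. Cells spaced by three in both directions give $\lfloor L/3\rfloor^2$ disjoint stars, so for large $L$ we can form $K$ groups of three stars. In each group we choose the initial matter bits as follows. For flavor $1$, the inner sites are empty in the first star and occupied in the other two, and each star has one occupied outer site on each sublattice. For the other flavors, only the inner $+$ site of the first star and the inner $-$ site of the second star are occupied.

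Given $X,Y\subset\{1,\dots,K\}$, apply move I to the first and second stars of the groups in $X$. Apply move II to the first and third stars of the groups in $Y$. Let $N_\pm^\alpha$ be the numbers of particles of flavor $\alpha$ on the two sublattices. For $\alpha>1$ they do not change. For flavor $1$ the outer sites contribute a constant. If $x,y\in\{0,1\}$ record whether a group lies in $X$ and in $Y$, its inner sites contribute
\begin{equation}
(x\oplus y)+(1-x)+(1-y)=2-2xy
\end{equation}
to each of $N_+^1$ and $N_-^1$. The stars use only $9K$ of the $L^2$ sites of each sublattice. For large $L$ we can therefore fill the remaining sites such that
\begin{equation}
N_\pm^1=\frac{L^2}{2}\pm1+2\big(\lfloor K/4\rfloor-|X\cap Y|\big),\qquad N_\pm^\alpha=\frac{L^2}{2}\pm1\quad(\alpha>1).
\end{equation}
The total number of particles is even, so the initial matter bits have an admissible completion, which we fix.

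For every flavor $N_+^\alpha-N_-^\alpha=2$, so $\mathrm{Re}\,Z\in\ZZ+\frac12$. The center-of-mass factor in Eq.~\eqref{eq:untwisted} can vanish only if $\mathrm{Re}\,Z$ is a multiple of the integer $L/2$, so here it is nonzero. We conclude that
\begin{equation}\label{eq:support}
\text{the amplitude of }(X,Y)\text{ is nonzero}\iff|X\cap Y|=\lfloor K/4\rfloor .
\end{equation}

\subsection{Zeros of a diagonal string}

No site has a label that depends on both $X$ and $Y$. A diagonal string is a sum of $D$ products of one-site factors, so its values form a matrix of rank at most $D$ with rows $X$ and columns $Y$. For large $K$, at least half of all pairs $(X,Y)$ have amplitude zero. In an exact representation, one of the $M$ strings therefore vanishes on a fraction at least $\varepsilon=1/(2M)$ of the pairs.

We claim that this string vanishes on a rectangle $\mathcal A\times\mathcal B$ of density at least $(\varepsilon/4)^{D+2}$. Bounds of this type are known for incidences between points and hyperplanes~\cite{Apfelbaum}, and we include a proof. Draw rows independently and uniformly. Let $\mathcal A_m$ be the set of all rows in the span of the first $m$ draws, and stop at the first $m\geq0$ for which $\mathcal A_m$ has density at least $\varepsilon/4$.

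A fraction at least $\varepsilon/2$ of the columns vanish on a fraction at least $\varepsilon/2$ of the rows. Fix such a column. Until the process stops, each draw has probability at least $\varepsilon/4$ of lying outside the current span and vanishing in this column. Each such draw raises the dimension of the span, which is at most $D$. With probability at least $(\varepsilon/4)^D$, the process therefore stops at a set of rows on which the column vanishes. Averaging over the columns, there is a set $\mathcal A$ of density at least $\varepsilon/4$ on which a fraction at least $(\varepsilon/2)(\varepsilon/4)^D$ of the columns vanish. This proves the claim.

By Eq.~\eqref{eq:support}, no $X\in\mathcal A$ and $Y\in\mathcal B$ have $|X\cap Y|=\lfloor K/4\rfloor$. The forbidden intersection theorem of Frankl and R\"odl~\cite{FranklRodl} states that, for large $K$, two families with this property satisfy $|\mathcal A||\mathcal B|\leq4^Ke^{-c_0K}$, where $c_0>0$ is an absolute constant. Hence $(8M)^{-(D+2)}\leq e^{-c_0K}$. Since $K=\lfloor N/80\rfloor$, this proves Theorem~\ref{thm:sbs}(b).

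\end{document}
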